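# A Short Convergence Proof for Path Following on Coherently Oriented Piecewise Affine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G:\mathbb R^n\to\mathbb R^n$ be coherently oriented and affine on each of finitely many $n$-dimensional polyhedra that cover $\mathbb R^n$ and have disjoint interiors. Billups and Ferris proved that their path-following algorithm, with lexicographic ordering, finds a zero of $G$ in finitely many steps, even if the polyhedra do not meet face to face. We give a short proof that uses only linear algebra and the signs of polynomials, and that bounds the number of iterations by the number of polyhedra. With a modified choice of the next polyhedron, the proof also covers overlapping interiors.

## 1 Introduction

The subject of this paper is the equation

$$G(x)=0, \tag{1}$$

where $G:\mathbb R^n\to\mathbb R^n$ is affine on each member of a finite collection $\mathcal M$ of $n$-dimensional polyhedra that cover $\mathbb R^n$ and have disjoint interiors. We assume that $G$ is *coherently oriented*: the determinants of its pieces are nonzero and have a common sign.

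Billups and Ferris [1] arrive at (1) by reformulating affine generalized equations. Extending a method of Cao and Ferris [2], they solve it by a path-following procedure called Algorithm AGE. Their main result [1, Theorem 2.5] says that this algorithm, with lexicographic ordering, stops at a zero of $G$. The proof first treats face-to-face subdivisions using Eaves' theory of subdivided manifolds, regular values and the curve index [6]; see also [7]. It then refines $\mathcal M$ to such a subdivision. Finally, it compares the runs of the algorithm on the two collections, with and without perturbation.

The closest elementary arguments come from circuit theory. Katzenelson [10] followed the preimage of a line segment, and his method was developed by Fujisawa and Kuh [8], Chien and Kuh [4], and Ohtsuki, Fujisawa and Kumagai [11]. We describe this work from memory. Matrices on opposite sides of a facet differ by rank at most one, equal determinant signs let the path cross the facet, and a monotone path cannot return to a region. Paths that hit a corner are handled separately, by perturbation. We use the determinant calculation and the no-return argument, and claim neither as new. Lexicographic perturbation goes back to Charnes [3] and to Dantzig, Orden and Wolfe [5], and polynomial curves are used to select a piece of an affine decomposition in [9, Section 3]. The existence of a zero is also classical [12, 13], but does not by itself show that the algorithm finds one.

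To obtain the theorem of [1] along the circuit-theoretic route, one has to identify the corners for polyhedra that do not meet face to face, show that the perturbed path avoids them, and derive the rank-one relation on a shared piece of boundary. We replace these three steps by one observation: *an affine function that vanishes at the perturbed exit point, for all small values of the perturbation parameter, is a multiple of the blocking constraint.* Applied to constraints, this identifies the next polyhedron. Applied to the pieces of $G$, it gives the next direction. The theorem then follows by one induction that treats degenerate and nondegenerate steps alike. No subdivision, refinement, regular value or dimension count is needed, and no result from the papers above is assumed.

Section 2 states the algorithm and proves the theorem. Section 3 treats overlapping polyhedra.

We use the following notation. A semicolon stacks vectors, and $[\epsilon]:=(\epsilon;\epsilon^2;\dots;\epsilon^n)$. A statement holds *for small $\epsilon$* if it holds on some interval $(0,\epsilon_0)$. A real polynomial in $\epsilon$ has constant sign for small $\epsilon$, namely the sign of its lowest nonzero coefficient, or zero if there is none. A vector $d$ *points into* a set $\sigma$ from $x$ if $x+td\in\sigma$ for all sufficiently small $t\ge0$.

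## 2 Path Following for $\mathcal M$-PA Maps

We begin with the terminology needed to state the algorithm.

**Definition 2.1 (cell)** *An $n$-cell is an $n$-dimensional convex polyhedron $\sigma\subset\mathbb R^n$. For each cell we fix a description by finitely many inequalities $h(x)\le0$, where $h(x)=a^\top x-\alpha$ and $a\ne0$. These functions $h$ are the* constraints *of $\sigma$.*

**Definition 2.2 (coherently oriented $\mathcal M$-PA map)** *Let $\mathcal M$ be a finite collection of $n$-cells covering $\mathbb R^n$. A map $G:\mathbb R^n\to\mathbb R^n$ is $\mathcal M$-PA if, on each $\sigma\in\mathcal M$, it agrees with an affine map $G_\sigma(x)=B^\sigma x+b^\sigma$. It is* coherently oriented *if the numbers $\det B^\sigma$ are all positive or all negative.*

For such a map every $G_\sigma$ is a bijection of $\mathbb R^n$. Figure 1 restates the algorithm of [1], with $B^k:=B^{\sigma_k}$.

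---

**Figure 1: Algorithm AGE**

1. Choose $\sigma_1\in\mathcal M$, a point $x^1$, a unit vector $d^1$ and $\mu_1\ge0$ such that $x^1-td^1\in\operatorname{int}\sigma_1$ for all $t\ge0$ and $G(x^1)+\mu_1c=0$, where $c:=B^1d^1$.
2. Set $v_1:=-1$.

For $k=1,2,\dots$:

3. Set $\theta_k:=\sup\{\theta\mid x^k+\theta d^k\in\sigma_k,\ \mu_k+\theta v_k\ge0\}$.
4. If $\theta_k=+\infty$, stop with a ray.
5. Set $x^{k+1}:=x^k+\theta_kd^k$.
6. Set $\mu_{k+1}:=\mu_k+\theta_kv_k$.
7. If $\mu_{k+1}=0$, stop and return $x^{k+1}$.
8. Using lexicographic ordering, choose a cell $\sigma_{k+1}\ne\sigma_k$, a unit vector $d^{k+1}$ and a scalar $v_{k+1}$ such that $B^{k+1}d^{k+1}+v_{k+1}c=0$ and $d^{k+1}$ points into $\sigma_{k+1}$ from $x^{k+1}$.

---

**Definition 2.3 (lexicographic ordering)** *Fix an $(n+1)\times n$ matrix $X$ such that $[X,(d^1;-1)]$ is nonsingular. The* perturbed run *starts from*

$$(x^1(\epsilon);\mu_1(\epsilon)):=(x^1;\mu_1)+X[\epsilon],$$

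*with the same $\sigma_1,d^1,v_1$, and applies steps 3–8. Under* lexicographic ordering, *step 8 takes the cell and direction that the perturbed run takes for small $\epsilon$.*

We make three comments on this description.

1. Definition 2.3 is the rule of [1], where the column $(d^1;-1)$ is written as $d^1$. The condition "points into" is tested at the perturbed point, so an unperturbed step may have length zero. That the rule is well defined is part of what we prove.

2. The perturbed starting point satisfies
$$G(x)+\mu c=Y[\epsilon],\qquad Y:=[B^1,c]\,X, \tag{2}$$
for small $\epsilon$. The $n\times n$ matrix $Y$ is nonsingular, because the kernel of $[B^1,c]$ is spanned by $(d^1;-1)$.

3. Step 1 is always possible. Take a unit vector $d^1$ with $a^\top d^1\ne0$ for every constraint of every cell. Some cell $\sigma_1$ contains $-td^1$ for arbitrarily large $t$, so all its constraints have $a^\top d^1>0$. Then $x^1:=G_{\sigma_1}^{-1}(0)-\mu_1d^1$ works for large $\mu_1$.

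We can now state the theorem of [1], together with an iteration bound.

**Theorem 2.4** *Let $\mathcal M$ be a finite collection of $n$-cells with disjoint interiors whose union is $\mathbb R^n$, and let $G$ be a coherently oriented $\mathcal M$-PA map. For every start allowed by step 1 and every $X$ allowed by Definition 2.3, Algorithm AGE with lexicographic ordering is well defined and visits no cell twice. It returns a zero of $G$ after at most $|\mathcal M|$ iterations.*

The proof uses two lemmas about the moment when the perturbed run leaves a cell. In both, $\sigma\in\mathcal M$ has matrix $B$, and $h(x)=a^\top x-\alpha$ is a constraint of $\sigma$. We are given a direction $(d,v)$ with

$$Bd+vc=0,\qquad v<0,\qquad a^\top d>0, \tag{3}$$

and polynomials $x(\epsilon)$, $\mu(\epsilon)$ such that, for small $\epsilon$,

$$x(\epsilon)\in\sigma,\qquad h(x(\epsilon))=0,\qquad G(x(\epsilon))+\mu(\epsilon)c=Y[\epsilon]. \tag{4}$$

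**Lemma 2.5** *Assume (3) and (4). Every affine function $f:\mathbb R^n\to\mathbb R$ that vanishes at $x(\epsilon)$ for small $\epsilon$ is a scalar multiple of $h$.*

**Proof** Since $a^\top d\ne0$, we can choose $\lambda$ so that $g:=f-\lambda h$ is constant on lines parallel to $d$. By (3) and (4), $G_\sigma^{-1}(Y[\epsilon])=x(\epsilon)-(\mu(\epsilon)/v)\,d$. Hence, for small $\epsilon$,

$$g\big(G_\sigma^{-1}(Y[\epsilon])\big)=g(x(\epsilon))=0.$$

The left side is a polynomial in $\epsilon$ whose coefficients are those of the affine function $u\mapsto g(G_\sigma^{-1}(Yu))$. That function is therefore zero. Since $u\mapsto G_\sigma^{-1}(Yu)$ is onto, $g=0$. $\square$

**Lemma 2.6** *Assume (3), (4) and the hypotheses of Theorem 2.4. For small $\epsilon$, exactly one triple $(\sigma',d',v')$ meets the requirements of step 8 on leaving $\sigma$ at $x(\epsilon)$. It does not depend on $\epsilon$, and $v'<0$.*

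**Proof** *The cell.* Each constraint of each cell, evaluated at $x(\epsilon)$, has constant sign for small $\epsilon$. So the cells containing $x(\epsilon)$ do not depend on $\epsilon$, and by Lemma 2.5 every constraint vanishing there is a multiple of $h$. No cell has both a positive and a negative multiple of $h$ as constraints, since cells are $n$-dimensional. Near $x(\epsilon)$, a cell containing this point therefore coincides with

$$\mathbb R^n,\qquad \{h\le0\},\qquad\text{or}\qquad\{h\ge0\}. \tag{5}$$

The cell $\sigma$ is of the second type, and the cells not containing $x(\epsilon)$ miss a neighborhood of it. As the cells cover $\mathbb R^n$ and have disjoint interiors, exactly one other cell $\sigma'$ contains $x(\epsilon)$, and it is of the third type.

*The direction.* Let $B'$ be the matrix of $\sigma'$. The affine map $G_{\sigma'}^{-1}\circ G_\sigma$ fixes $x(\epsilon)$. Applying Lemma 2.5 to each coordinate of $G_{\sigma'}^{-1}(G_\sigma(y))-y$, we find that this difference equals $h(y)w$ for some vector $w$. Thus

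$$C:=(B')^{-1}B=I+wa^\top. \tag{6}$$

Coherent orientation gives $1+a^\top w=\det C>0$, so

$$a^\top Cd=(1+a^\top w)\,a^\top d>0.$$

The solutions of $B'd'+v'c=0$ are the multiples of $(Cd,v)$. Of the two with $\|d'\|=1$, the positive multiple points into $\sigma'$ and the negative multiple does not. The positive multiple has $v'<0$. $\square$

**Proof of Theorem 2.4** If $\mu_1=0$, the first iteration returns $x^1$, which is a zero of $G$. Suppose $\mu_1>0$. We show by induction that each iteration $k$ that is reached begins in the following state.

> $(\mathrm I_k)$ We have $\mu_k>0$, $v_k<0$ and $B^kd^k+v_kc=0$. The perturbed iterate $(x^k(\epsilon),\mu_k(\epsilon))$ is a polynomial in $\epsilon$ with constant term $(x^k,\mu_k)$. For small $\epsilon$ it satisfies (2), and $d^k$ points into $\sigma_k$ from $x^k(\epsilon)$.

This holds for $k=1$ because $x^1\in\operatorname{int}\sigma_1$. Assume $(\mathrm I_k)$. Since $\sigma_k$ is closed, it contains $x^k$. Both for small $\epsilon$ and for $\epsilon=0$, step 3 therefore selects the least of the numbers

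$$\frac{\mu_k(\epsilon)}{-v_k}\qquad\text{and}\qquad\frac{-h(x^k(\epsilon))}{a^\top d^k}\quad(h\text{ a constraint of }\sigma_k\text{ with }a^\top d^k>0). \tag{7}$$

In particular, there is no ray termination. The entries of (7) are finitely many polynomials, so one of them, $\theta_k(\epsilon)$, is least for all small $\epsilon$. By continuity it is also least at $\epsilon=0$, so $\theta_k(0)=\theta_k$. By $(\mathrm I_k)$, it is positive for small $\epsilon$.

It follows that $(x^{k+1}(\epsilon),\mu_{k+1}(\epsilon))$ is a polynomial with constant term $(x^{k+1},\mu_{k+1})$. For small $\epsilon$ it satisfies (2), with $x^{k+1}(\epsilon)\in\sigma_k$ and

$$\mu_{k+1}(\epsilon)<\mu_k(\epsilon). \tag{8}$$

Letting $\epsilon\to0$ in (2) gives $G(x^{k+1})+\mu_{k+1}c=0$. If $\mu_{k+1}=0$, the algorithm returns a zero of $G$. Otherwise $\mu_{k+1}>0$, so both runs reach step 8, and $\theta_k(\epsilon)$ is not the first entry of (7). It comes from a constraint $h$ with $a^\top d^k>0$ and $h(x^{k+1}(\epsilon))=0$. Thus (3) and (4) hold, and Lemma 2.6 shows that step 8 is well defined and that $(\mathrm I_{k+1})$ holds.

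It remains to count the iterations. The bijection $G_{\sigma_k}$ sends $x^k(\epsilon)+\theta d^k$ to $Y[\epsilon]-\mu c$, where $\mu=\mu_k(\epsilon)+\theta v_k$. Since $v_k<0$, maximizing $\theta$ in step 3 means minimizing $\mu$:

$$\mu_{k+1}(\epsilon)=\min\{\mu\ge0\mid Y[\epsilon]-\mu c\in G(\sigma_k)\}.$$

The right side depends on $k$ only through $\sigma_k$. If $\sigma_j=\sigma_k$ with $j<k$, then $\mu_{j+1}(\epsilon)=\mu_{k+1}(\epsilon)$ for small $\epsilon$, contradicting (8). So no cell is visited twice, and the algorithm stops within $|\mathcal M|$ iterations. $\square$

The count includes steps of length zero. If these are deleted, the remaining steps satisfy the condition "points into" at the unperturbed points as well. Also, (6) gives $B-B'=B'wa^\top$. Consecutive matrices therefore differ by rank at most one, which is the updating property discussed in [1, Theorem 2.13].

## 3 Overlapping Cells

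In [1, Section 4], the graph of a maximal monotone multifunction $T$ is given as a union of polyhedra $C_i$, and the cells are the $n$-dimensional sets among $\{z+y\mid(z,y)\in C_i\}$. Their interiors need not be disjoint. For example, the zero map on $\mathbb R$ can be described by $C_1=(-\infty,1]\times\{0\}$ and $C_2=[0,\infty)\times\{0\}$. To allow for this, we choose the next cell by looking straight ahead.

> 8′. Choose any cell $\sigma_{k+1}$ into which the *old* direction $d^k$ points from $x^{k+1}(\epsilon)$ for small $\epsilon$. Let $(d^{k+1},v_{k+1})$ be the solution of $B^{k+1}d^{k+1}+v_{k+1}c=0$ with $\|d^{k+1}\|=1$ and $v_{k+1}<0$.

When the interiors are disjoint, the proof of Lemma 2.6 shows that steps 8 and 8′ agree.

**Theorem 3.1** *Let $\mathcal M$ be any finite collection of $n$-cells covering $\mathbb R^n$, and let $G$ be a coherently oriented $\mathcal M$-PA map. With step 8′ in place of step 8, Algorithm AGE returns a zero of $G$ after at most $|\mathcal M|$ iterations, whichever admissible cells are chosen.*

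**Proof** Disjointness was used only after (5), to single out $\sigma'$. Since the cells cover $\mathbb R^n$, at least one of them is of the first or third type in (5), and the types do not depend on small $\epsilon$. As $a^\top d>0$, these are exactly the cells admitted by step 8′. For any such cell $\sigma'$, the derivation of (6) applies and gives $a^\top Cd>0$. Hence the direction chosen in step 8′, which is a positive multiple of $(Cd,v)$, points into $\sigma'$. This yields $(\mathrm I_{k+1})$, and the rest of the proof of Theorem 2.4 is unchanged. $\square$
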